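\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}{Proposition}

\title{A short proof of the general recipe for anytime-valid envelopes\\ for iterative algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iterative stochastic algorithm can be stopped safely at a data-dependent time if its error has a computable bound that holds at all iterations at once. Bonnerjee and Ramdas recently gave a general recipe for such bounds. Their main result provides mixing, stitching and betting boundaries for predictably weighted sums of vector-valued noise. We give a shorter, self-contained proof of this result, with exactly the same boundaries. All of them follow from one lemma about products of one-step factors, in which a factor is set to zero when its argument is inadmissible. This removes the stopped processes, the intermediate oracle boundaries, the imported result on predictable mixtures, and the separate martingale argument for betting. The proof uses only Fatou's lemma, Tonelli's theorem and Ville's inequality.
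\end{abstract}

\section{Introduction}
Let $Z_t\ge0$ be the error of an iterative stochastic algorithm after $t$ steps, for instance its squared distance to an unknown optimum. The user cannot see $Z_t$, and so needs a sequence $R_t$, computable from the run, such that
\[
\IP(Z_t\le R_t\text{ for all }t\ge0)\ge1-\alpha .
\]
Bonnerjee and Ramdas \cite{BR} construct such envelopes when the error obeys
\begin{equation}\label{eq:rec}
Z_t\le a_tZ_{t-1}+b_t+\ip{v_t}{\xi_t},
\end{equation}
where $a_t$ and $v_t$ are predictable, $b_t$ is observed and $\xi_t$ is noise. Their main result comes in two halves, \cite[Theorem~2.3]{BR} for mixing and stitching and \cite[Theorem~2.5]{BR} for betting. Both halves bound
\[
Y_t(\bv):=\sum_{s=1}^t\ip{v_s}{\xi_s}
\]
uniformly in $t$, and \cite[Lemma~2.1]{BR} carries the bounds over to $Z_t$. A proof has to answer two questions.
\begin{itemize}
\item[(i)] Admissibility: \emph{what should be done with a tuning parameter $\lambda$ once $\lambda v_t$ leaves the region where the noise is controlled?} In \cite{BR}, each $\lambda$ has its own stopping time, at which its process is frozen. The boundaries never use the frozen values, so we set the process to zero instead. This can be built into the one-step factor, and no bookkeeping remains.
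\item[(ii)] Observability: \emph{how does one obtain a computable bound when $v_t$ and $\xi_t$ are hidden?} In \cite{BR}, an oracle boundary is established for each construction and then compared with an observable one. We make the comparison on the one-step factors. The realized sum $Y_t(\bv)$ then lies in the set whose supremum is the observable boundary.
\end{itemize}
After these two changes, both halves are instances of one statement, Lemma~\ref{lem:key}. Table~\ref{tab:compare} lists what is saved. We prove both theorems and the transfer lemma in full. The algorithm-specific recursions, closed-form relaxations and rates in \cite{BR} are separate results, and we revisit only the first of their applications.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\linewidth}{@{}l X l@{}}
\toprule
Step & In \cite{BR} & In this paper\\
\midrule
Predictable weights & An equivalence lemma that invokes \cite[Lemma~2.4]{CLZ} and \cite[Proposition~7.20]{RW} & Rounding and Fatou's lemma\\
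Inadmissible $\lambda$ & A stopping time and truncated weights for each $\lambda$ & The factor is zero\\
Mixture argument & Run separately for sub-$\psi$ noise and for betting & Run once\\
Oracle boundaries & Four, each compared with its observable version & None\\
Betting envelope for SGD & An oracle comparison and a limit $z\downarrow R_t$ & Evaluation at $z=Z_t$\\
\bottomrule
\end{tabularx}
\caption{The two proofs, step by step.}\label{tab:compare}
\end{table}

\subsection{Prior Work}
The only earlier proof of these theorems that we know of is the one in \cite{BR}. The boundaries, the exponential and betting factors, and the elementary estimates on those factors all come from that paper. Our contribution is a shorter route from the factors to the boundaries. The underlying mechanism, in both proofs, is classical.

\paragraph{Anytime-valid inference.}
Averaging nonnegative supermartingales over a parameter and applying Ville's inequality \cite{Ville} is the method of mixtures \cite{Robbins}. Howard et al.\ \cite{H20,H21} developed it, along with stitching, under the sub-$\psi$ condition, and \cite[Lemma~2]{H21} is the scalar, unweighted ancestor of Theorem~\ref{thm:mix}. The version of that condition used in \cite{BR} draws on \cite{CLZ,WWR}. Predictable choices of the parameter are treated in \cite{CLZ,WR}. Deriving many bounds from one statement about an abstract family of supermartingales is the approach of Chugg, Wang and Ramdas \cite{CWR}. For betting, and for the principle that a statistic need only be dominated by a supermartingale at the true value of the unknown, we follow Waudby-Smith and Ramdas \cite[Theorem~1]{WR}. Killing a supermartingale and approximating a random argument by countably valued ones are standard devices.

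\paragraph{Stochastic optimization and time-uniform boundaries.}
Recursions like \eqref{eq:rec} go back to Robbins and Siegmund \cite{RS}. Observable confidence sequences for stochastic gradient descent (SGD) are due to Aolaritei and Jordan \cite{AJ}. Aolaritei et al.\ \cite{ALBJ} feed each envelope into the construction of the next, and handle a growing range of weights by predictable truncation and stitching. The later paper \cite{Muon} treats transformed momentum methods by an argument tailored to them.

\subsection{Organization of the paper}
Section~\ref{se:prob} states the key lemma and the theorems, and \S\ref{se:sgd} applies them to SGD. The proofs are in Appendices~\ref{app:prob} and~\ref{app:sgd}.

\paragraph{Notations.}
We fix a filtration $(\Fcal_t)_{t\ge0}$ and a level $\alpha\in(0,1)$, and write $\IE_{t-1}$ for expectation given $\Fcal_{t-1}$. A sequence is \emph{predictable} if its $t$-th term is $\Fcal_{t-1}$-measurable. Empty sums are $0$, empty products are $1$, and $\inf\emptyset=+\infty$. A statement holds with probability at least $1-\alpha$ if it holds throughout some event of at least that probability.

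\section{Probabilistic tools: one lemma for all the boundaries}\label{se:prob}
We first record why it is enough to control weighted noise sums. Given predictable $a_t>0$ and a candidate envelope $(R_t)_{t\ge0}$, put
\[
A_t:=\prod_{s=1}^ta_s,\qquad D_t:=R_0+\sum_{s=1}^t\frac{b_s}{A_s},\qquad \wt v_t:=\frac{v_t}{A_t},\qquad \mathsf C_t:=\bigcap_{s=0}^{t-1}\{Z_s\le R_s\}.
\]

\begin{lem}[Recursive envelopes]\label{lem:env}
Suppose that \eqref{eq:rec} holds almost surely on $\{Z_{t-1}\le R_{t-1}\}$ for each $t\ge1$.
\begin{itemize}
\item[(a)] Almost surely on $\mathsf C_t$, we have $Z_t/A_t-D_t\le Y_t(\wt\bv)$.
\item[(b)] Let $R_t=A_t(D_t+U_t)$ for $t\ge1$, and let $\IP(Z_0\le R_0)\ge1-\alpha_0$. Suppose that, with probability at least $1-\alpha$, we have $Y_t(\wt\bv)\le U_t$ for every $t\ge1$ such that $\mathsf C_t\cap\{Z_t>R_t\}$ holds. Then $\IP(Z_t\le R_t\text{ for all }t\ge0)\ge1-\alpha-\alpha_0$.
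\end{itemize}
\end{lem}

Part (b) contains \cite[Lemma~2.1]{BR} and has the same proof. That lemma assumes an intermediate boundary $\mathcal M_\alpha(t)$ which bounds $Y_t(\wt\bv)$ for all $t$ with probability at least $1-\alpha$, and which is at most $U_t$ on $\mathsf C_t\cap\{Z_t>R_t\}$. These two assumptions imply ours. By its formula, $R_t$ is observable whenever $R_0$, $(a_s)$, $(b_s)$ and $(U_s)$ are.

\subsection{Assumptions on $\xi_t$}
There are two noise models, and each comes with a radius $r\in(0,\infty]$. For the first, let $\psi:[0,\lambda_{\max})\to[0,\infty)$ be continuous and nondecreasing. The CGF-like functions of \cite{BR} qualify, because they are nonnegative, convex and zero at the origin.

\begin{defn}[Sub-$\psi$ process \cite{BR}]\label{def:psi}
Let $\xi_t\in\R^d$ and the $d\times d$ matrices $\Delta V_t\succeq0$ be adapted. The pair $(\xi_t,\Delta V_t)$ is \emph{sub-$\psi$} if
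\[
\exp\Big(\sum_{s=1}^t\big[\lambda\ip{u}{\xi_s}-\psi(\lambda)\ip{u}{\Delta V_su}\big]\Big),\qquad t\ge0,
\]
is a supermartingale for each fixed unit vector $u$ and each $\lambda\in[0,\lambda_{\max})$.
\end{defn}

In this model $r:=\lambda_{\max}$. In the second, the \emph{bounded model}, $\xi_t=g_t-m_t$, where $g_t$ is adapted, $\|g_t\|\le G$ almost surely for a constant $G>0$, and $m_t:=\IE_{t-1}g_t$. Here $r:=1/G$. Each model supplies one-step factors to which the following lemma applies.

\begin{lem}[Products of one-step factors]\label{lem:key}
Let $B:=\{\theta\in\R^d:\|\theta\|<r\}$. For $t\ge1$, let $f_t:\R^d\to[0,\infty)$ be a random function that is continuous on $B$ and zero outside $B$. Suppose that, for each fixed $\theta$, the variable $f_t(\theta)$ is $\Fcal_t$-measurable and $\IE_{t-1}f_t(\theta)\le1$ almost surely. Let $\bv$ be predictable, and let $\pi$ be a Borel measure on $[0,\infty)$ of mass at most one. Then, with probability at least $1-\alpha$,
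\[
W_t:=\int\prod_{s=1}^tf_s(\lambda v_s)\,d\pi(\lambda)<\frac1\alpha\qquad\text{for all }t\ge1.
\]
\end{lem}

Some regularity in $\theta$ is needed here. If $v_1$ is uniform on $[0,1]$ and $f_1(\theta)=1+\mathbf 1\{\theta=v_1\}$, then $f_1(\theta)=1$ almost surely for each fixed $\theta$, and yet $f_1(v_1)=2$.

\subsection{Boundaries by mixing, stitching and betting}
We recall the boundaries of \cite{BR}. For a nonnegative sequence $M=(M_t)$, intended as observable bounds on $\|v_t\|$, set
\[
\mathsf E_t(M):=\bigcap_{s=1}^t\{\|v_s\|\le M_s\},\qquad
\Lambda_t:=\{\lambda\in[0,r):\lambda M_s<r\text{ for all }s\le t\}.
\]
Fix deterministic points $\lambda_k\in(0,r)$ and weights $p_k>0$ with $\sum_kp_k\le1$.
\begin{itemize}
\item \emph{Mixing.} Given $\nu_t\ge0$, let $K_t(\lambda):=\sum_{s=1}^t\nu_s\psi(\lambda M_s)$. For a probability measure $\pi$ on $[0,r)$, let
\begin{equation}\label{eq:mix}
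\Ucal_t^{\mathrm{mix}}:=\sup\Big\{y\in\R:\int_{\Lambda_t}e^{\lambda y-K_t(\lambda)}\,d\pi(\lambda)<\frac1\alpha\Big\}.
\end{equation}
\item \emph{Discrete mixture and stitching.} Let $\Ucal_t^{\mathrm{dm}}$ be the right side of \eqref{eq:mix} with $\pi=\sum_kp_k\delta_{\lambda_k}$, and let
\[
\Ucal_t^{\mathrm{St}}:=\inf_{k:\lambda_k\in\Lambda_t}\frac{\log(1/(\alpha p_k))+K_t(\lambda_k)}{\lambda_k}.
\]
\item \emph{Betting.} Let $\varphi(x):=-\log(1-x)-x$ for $x<1$, which is $\psi_{E,1}$ in \cite{BR}, and let $\varphi(x):=\infty$ for $x\ge1$. Put $J_t(\lambda):=\sum_{s=1}^t\varphi(\lambda M_s\|g_s\|)$. Given random functions $H_t:[0,r)\times[0,\infty)\to[0,\infty]$, let
\[
W_t^H(y,z):=\sum_{k:\lambda_k\in\Lambda_t}p_ke^{\lambda_ky-J_t(\lambda_k)+H_t(\lambda_k,z)},\qquad
\Ucal_t^{\mathrm{bet}}(z):=\sup\Big\{y\in\R:W_t^H(y,z)<\frac1\alpha\Big\}.
\]
\end{itemize}

\begin{thm}[Mixing and stitching; {\cite[Theorem~2.3]{BR}}]\label{thm:mix}
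Let $\bv$ be predictable, and let $(\xi_t,\Delta V_t)$ be sub-$\psi$ with $\Delta V_t\preceq\nu_tI$ almost surely for all $t$. Fix $\diamond\in\{\mathrm{mix},\mathrm{dm},\mathrm{St}\}$. With probability at least $1-\alpha$,
\[
Y_t(\bv)\le\Ucal_t^\diamond\qquad\text{for every $t\ge1$ such that $\mathsf E_t(M)$ holds.}
\]
\end{thm}

\begin{thm}[Betting; {\cite[Theorem~2.5]{BR}}]\label{thm:bet}
Let $\bv$ be predictable, and assume the bounded model. Suppose that for each $t\ge1$, almost surely on $\mathsf E_t(M)$,
\begin{equation}\label{eq:H}
H_t(\lambda,z)\le\sum_{s=1}^t\varphi\big(-\lambda\ip{v_s}{m_s}\big)\qquad\text{for all }\lambda\in\Lambda_t\text{ and }z\in[0,Z_t].
\end{equation}
With probability at least $1-\alpha$, for every $t\ge1$ such that $\mathsf E_t(M)$ holds and every $z\in[0,Z_t]$,
\[
W_t^H(Y_t(\bv),z)<1/\alpha,\qquad\text{and hence}\qquad Y_t(\bv)\le\Ucal_t^{\mathrm{bet}}(z).
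\]
\end{thm}

Both lemmas and both theorems are proved in Appendix~\ref{app:prob}. The statements in \cite{BR} bound the complementary events by $\alpha$. They also assume that $M$ is predictable, that $M$ and $\nu$ are observable, and that $H_t(\lambda,\cdot)$ is nondecreasing, lower semicontinuous and zero at the origin. Coverage does not require these assumptions.

The recipe is now immediate. If $\|\wt v_t\|\le M_t$ on $\mathsf C_t$ for each $t$, then $\mathsf C_t$ implies $\mathsf E_t(M)$ for the weights $\wt\bv$. Theorem~\ref{thm:mix}, applied to $\wt\bv$, therefore gives the hypothesis of Lemma~\ref{lem:env}(b) with $U_t=\Ucal_t^\diamond$. So does Theorem~\ref{thm:bet}, with $H_t\equiv0$ and $U_t=\Ucal_t^{\mathrm{bet}}(0)$. The next section shows how to use a nonzero $H_t$.

\section{Anytime-valid boundaries in stochastic gradient descent}\label{se:sgd}
Let $\mathcal X\subseteq\R^d$ be closed and convex. Suppose that $F$ satisfies the restricted secant inequality
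\begin{equation}\label{eq:rsi}
\ip{\nabla F(x)}{x-x^\star}\ge\mu\|x-x^\star\|^2,\qquad x\in\mathcal X,
\end{equation}
for some $x^\star\in\mathcal X$ and $\mu>0$. From a fixed $x_0\in\mathcal X$, run $x_t=\Pi_{\mathcal X}(x_{t-1}-\eta_tg_t)$. Here $\eta_t\in(0,1/(2\mu))$ is predictable, and $g_t$ follows the bounded model with $m_t=\nabla F(x_{t-1})$. Take
\[
Z_t:=\|x_t-x^\star\|^2,\qquad a_t:=1-2\mu\eta_t,\qquad b_t:=\eta_t^2\|g_t\|^2,\qquad R_0:=G^2/\mu^2.
\]

\begin{prop}[Betting envelope; {\cite[Proposition~1]{BR}}]\label{prop:sgd}
Fix an integer $w\ge0$. For $t\ge1$, define in turn $M_t:=2\eta_t\sqrt{R_{t-1}}/A_t$,
\begin{align*}
H_t(\lambda,z)&:=\sum_{s=1\vee(t-w)}^t\varphi\Big(\frac{2\lambda\mu\eta_s}{A_s}\big(\sqrt z-\|x_t-x_{s-1}\|\big)_+^2\Big),\\
R_t&:=\sup\Big(\{0\}\cup\big\{z\in[0,R_0]:W_t^H(z/A_t-D_t,z)\le1/\alpha\big\}\Big).
\end{align*}
Then, with probability at least $1-\alpha$, $Z_t\le R_t$ for all $t\ge0$.
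\end{prop}

The proof, in Appendix~\ref{app:sgd}, shows that $Z_t$ itself belongs to the set defining $R_t$.

\section{Conclusion}
The mixing, stitching and betting boundaries of \cite{BR} rest on one fact: a mixture of products of one-step factors stays below $1/\alpha$ with probability at least $1-\alpha$. Predictable weights and a shrinking range of admissible parameters are both handled within the short proof of that fact. To treat a further noise model, it suffices to exhibit its one-step factor and bound that factor from below.

\section*{AI usage statement}
This paper, including its proofs, was written by an AI system.

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
Apart from basic measure theory, we use only Ville's inequality \cite{Ville}: a nonnegative supermartingale $(W_t)_{t\ge0}$ with $W_0\le1$ reaches $[1/\alpha,\infty)$ with probability at most $\alpha$. Indeed, if $\tau$ is the first time it does so, then $\IP(\tau\le t)\le\alpha\,\IE W_{\tau\wedge t}\le\alpha$ for every $t$.

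\section{Proofs of results in \S\ref{se:prob}}\label{app:prob}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
On $\mathsf C_t$, the recursion \eqref{eq:rec} holds at times $s=1,\dots,t$, and dividing by $A_s$ gives
\[
Z_s/A_s-Z_{s-1}/A_{s-1}\le b_s/A_s+\ip{\wt v_s}{\xi_s}.
\]
Summing and using $Z_0\le R_0$ proves (a). For (b), work on the intersection of $\{Z_0\le R_0\}$ with the event in the hypothesis. At a first time $t$ with $Z_t>R_t$, part (a) would give $Z_t\le A_t(D_t+Y_t(\wt\bv))\le A_t(D_t+U_t)=R_t$. So there is no such time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $[\theta]_n:=\lfloor n\theta\rfloor/n$, coordinatewise. Then
\[
f_t([\lambda v_t]_n)=\sum_{q\in n^{-1}\mathbb Z^d}\mathbf 1\{[\lambda v_t]_n=q\}\,f_t(q).
\]
This countable sum is jointly measurable in $(\lambda,\omega)$ with respect to $\mathrm{Borel}\otimes\Fcal_t$. For each $\lambda$ its conditional mean is at most one, because the indicators are $\Fcal_{t-1}$-measurable and add up to one. Since $f_t$ is continuous on the open set $B$ and vanishes elsewhere,
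\[
f_t(\lambda v_t)=\mathbf 1\{\lambda v_t\in B\}\,\liminf_{n\to\infty}f_t([\lambda v_t]_n).
\]
Hence $f_t(\lambda v_t)$ is jointly measurable as well, and the conditional Fatou lemma gives $\IE_{t-1}f_t(\lambda v_t)\le1$ for each $\lambda$. By Tonelli's theorem, $W$ is adapted and, for every $S\in\Fcal_{t-1}$,
\[
\IE[\mathbf 1_SW_t]=\int\IE\Big[\mathbf 1_S\Big(\prod_{s<t}f_s(\lambda v_s)\Big)\IE_{t-1}f_t(\lambda v_t)\Big]d\pi(\lambda)\le\IE[\mathbf 1_SW_{t-1}].
\]
So $W$ is a nonnegative supermartingale with $W_0\le1$, and Ville's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Take $f_t(\theta):=\exp\big(\ip{\theta}{\xi_t}-\|\Delta V_t\|_{\mathrm{op}}\,\psi(\|\theta\|)\big)$ on $B$, and zero elsewhere. Write $\theta\in B$ as $\lambda u$ with $\lambda\ge0$ and $\|u\|=1$. Then $f_t(\theta)$ is at most the ratio of the values at times $t$ and $t-1$ of the strictly positive supermartingale in Definition~\ref{def:psi}. Thus $\IE_{t-1}f_t(\theta)\le1$, and Lemma~\ref{lem:key} applies. We use the given $\pi$ for $\diamond=\mathrm{mix}$, and $\pi=\sum_kp_k\delta_{\lambda_k}$ otherwise.

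Work on the event of that lemma, and let $\mathsf E_t(M)$ hold. For $\lambda\in\Lambda_t$ and $s\le t$, we have $\|\lambda v_s\|\le\lambda M_s<r$ and $\|\Delta V_s\|_{\mathrm{op}}\le\nu_s$. Hence $f_s(\lambda v_s)\ge\exp(\lambda\ip{v_s}{\xi_s}-\nu_s\psi(\lambda M_s))$, and so
\begin{equation}\label{eq:member}
\int_{\Lambda_t}e^{\lambda Y_t(\bv)-K_t(\lambda)}\,d\pi(\lambda)\le W_t<\frac1\alpha.
\end{equation}
Thus $Y_t(\bv)$ belongs to the set in \eqref{eq:mix}, which settles the cases $\mathrm{mix}$ and $\mathrm{dm}$. For the discrete $\pi$, each term $p_ke^{\lambda_kY_t(\bv)-K_t(\lambda_k)}$ of \eqref{eq:member} is also below $1/\alpha$. Taking logarithms gives $Y_t(\bv)\le\Ucal_t^{\mathrm{St}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bet}]
Choose versions of $g_t$ and $m_t$ with norm at most $G$ everywhere. Take
\[
f_t(\theta):=\frac{1+\ip{\theta}{g_t}}{1+\ip{\theta}{m_t}}
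\]
on $B$, and zero elsewhere. On $B$, the numerator and denominator are positive, and the denominator is the conditional mean of the numerator. So Lemma~\ref{lem:key} applies, with $\pi=\sum_kp_k\delta_{\lambda_k}$.

Work on the event of that lemma, and let $\mathsf E_t(M)$ hold. For $\lambda\in\Lambda_t$ and $s\le t$, the identity $\log(1+x)=x-\varphi(-x)$ gives
\[
\log f_s(\lambda v_s)=\lambda\ip{v_s}{\xi_s}-\varphi\big(-\lambda\ip{v_s}{g_s}\big)+\varphi\big(-\lambda\ip{v_s}{m_s}\big).
\]
Since $|\lambda\ip{v_s}{g_s}|\le\lambda M_s\|g_s\|<1$, the series $\varphi(x)=\sum_{j\ge2}x^j/j$ shows that $\varphi(-\lambda\ip{v_s}{g_s})\le\varphi(\lambda M_s\|g_s\|)$. Summing over $s$ and using \eqref{eq:H}, we get
\[
\prod_{s=1}^tf_s(\lambda v_s)\ge e^{\lambda Y_t(\bv)-J_t(\lambda)+H_t(\lambda,z)}\qquad\text{for all }z\in[0,Z_t].
\]
Integrating over $\Lambda_t$ against $\pi$ yields $W_t^H(Y_t(\bv),z)\le W_t<1/\alpha$.
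\end{proof}

\section{Proofs of results in \S\ref{se:sgd}}\label{app:sgd}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Projection does not increase the distance to $x^\star$. Expanding $\|x_{t-1}-x^\star-\eta_tg_t\|^2$ and using \eqref{eq:rsi} therefore gives \eqref{eq:rec} with $v_t=-2\eta_t(x_{t-1}-x^\star)$. Also $\mu Z_t\le\ip{m_{t+1}}{x_t-x^\star}\le G\sqrt{Z_t}$, so $Z_t\le R_0$ almost surely for all $t\ge0$.

We check \eqref{eq:H} for the weights $\wt\bv$. On $\mathsf E_t(M)$, for $\lambda\in\Lambda_t$, $z\in[0,Z_t]$ and $s\le t$, the triangle inequality and \eqref{eq:rsi} give
\[
0\le\frac{2\lambda\mu\eta_s}{A_s}\big(\sqrt z-\|x_t-x_{s-1}\|\big)_+^2\le\frac{2\lambda\mu\eta_s}{A_s}Z_{s-1}\le-\lambda\ip{\wt v_s}{m_s}\le\lambda M_sG<1.
\]
As $\varphi$ is nonnegative and nondecreasing on $[0,1)$, \eqref{eq:H} follows.

Now argue by induction on the event of Theorem~\ref{thm:bet}. If $Z_s\le R_s$ for all $s<t$, then $\mathsf E_t(M)$ holds for $\wt\bv$. Since $W_t^H$ is nondecreasing in its first argument, Lemma~\ref{lem:env}(a) gives
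\[
W_t^H(Z_t/A_t-D_t,Z_t)\le W_t^H(Y_t(\wt\bv),Z_t)<1/\alpha.
\]
So $Z_t$ lies in the set whose supremum is $R_t$, and $Z_t\le R_t$.
\end{proof}

\end{document}
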